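# The Price of a Second Player: Minimax Error Amplification for State Aggregation and Value Selection in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much an error in representing the optimal Q-function must cost in a discounted two-player zero-sum Stochastic Game. The answer differs from the one for Markov Decision Processes (MDPs). Let $H=1/(1-\gamma)$. The learner receives a partition of the states into $K$ cells, or a list of $K$ candidate functions, that represents $Q^*$ up to $\epsilon\le 1/H$ in max-norm. Our rates are minimax over all algorithms and all finite games with a bounded number of actions.

First, suppose that the learner trains by self-play from a restart distribution with bounded concentrability, using any number of samples independent of the number of states. It then plays a strategy that depends on past states and actions. The optimal loss is $\Theta(\epsilon H)$ for MDPs and $\Theta(\epsilon H^2)$ for games, already with five cells or two candidates.

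Second, suppose that the learner may call a simulator $n$ times before each move, where $\mathrm{poly}(K,H,1/\epsilon)\le n\le 2^H$, and let $h=H/\log n$. The optimal loss is $\Theta(\epsilon h)$ for MDPs and $\Theta(\epsilon h\min\{K,h\})$ for games. Both lower bounds for games hold in turn-based games, against a fixed minimax opponent.

## 1. Introduction

Large games are solved with an approximate value function. Approximate Dynamic Programming (ADP) studies how the error of this function turns into a loss for the resulting strategy. Perolat et al. (2015) showed that the $L_p$ analysis of ADP for MDPs extends to zero-sum Stochastic Games (SGs) with the same dependence $H^2$ on the horizon. They named this dependence as the main weakness of their bound, and proposed to reduce it with techniques developed for MDPs.

This raises a general question. Given an equally good function approximator, can a game be played as well as an MDP?

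We show that it cannot. We measure an approximator by the distance $\epsilon$ from $Q^*$ to its hypothesis space. Unlike the regression errors along a particular run, this quantity does not depend on the algorithm, so it can be used to compare all algorithms. We consider two kinds of hypothesis spaces: partitions, such as the leaves of a fixed regression tree, and finite lists of arbitrary functions, such as the outputs of several training runs. For both we obtain the following minimax losses, under the conditions of Theorems 1 and 2.

| Access to the game | One player | Two players |
|---|---|---|
| Self-play episodes from a covering distribution | $\Theta(\epsilon H)$ | $\Theta(\epsilon H^2)$ |
| Search with $n$ simulator calls per move, $h=H/\log n$ | $\Theta(\epsilon h)$ | $\Theta(\epsilon h\min\{K,h\})$ |

The second player thus squares the amplification of the error in the first row, and also in the second when $K\ge h$. On-policy sampling, non-stationary strategies and unlimited computation do not prevent this.

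The mechanism is the same in both rows. Errors of size $\epsilon$ accumulate over the horizon, so the learner may misjudge a position by about $\epsilon H$. With one player it can rehearse, and discard any plan in which such misjudgments turn into losses quickly. An opponent, however, may know a continuation that leaves the minimax value unchanged, collects the whole misjudgment at once, and puts the learner before the same choice again. Because this continuation does not change the value, the hypothesis space gives no sign of it.

### 1.1. Approximation Guarantees for MDPs

A policy that is greedy for an $\epsilon$-accurate Q-function loses at most $2\epsilon H$ (Singh & Yee, 1994). When only an $\epsilon$-accurate partition is known, value iteration with fixed weights loses $O(\epsilon H^2)$, and this is tight for that algorithm (Tsitsiklis & Van Roy, 1996).

Van Roy (2006) discovered that on-policy weights save a horizon factor. Dong et al. (2019) and Russo (2023) obtained this saving for optimistic Q-learning and for policy gradient. Efroni et al. (2020) showed that real-time dynamic programming with lookahead divides the aggregation loss by the lookahead depth. Our one-player upper bounds are versions of these known results, which we prove for completeness. Selection from a list using batch data was studied by Xie & Jiang (2021).

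### 1.2. Approximation Guarantees for Stochastic Games

The bounds of Perolat et al. (2015) are stated in terms of the errors made at each iteration. In those terms, non-stationary strategies save a horizon factor both in MDPs (Scherrer & Lesner, 2012) and in games (Perolat et al., 2016). Remark 1 explains why this agrees with our results. Winnicki & Srikant (2023) analyse policy iteration with lookahead in games, and Boige et al. (2026) study approximate value iteration in self-play.

Upper bounds for abstractions of SGs were given by Sandholm & Singh (2012) and, for aggregation by $Q^*$, by Ishibashi et al. (2025). In extensive-form games, abstracting the opponent is known to cause pathologies (Waugh et al., 2009), which training against an unabstracted opponent avoids (Johanson et al., 2012). The self-play guarantees of Jin et al. (2022) assume that best-response values are representable as well. To our knowledge, the optimal amplification of the error on $Q^*$ was not known for games, nor was it known to exceed that of MDPs.

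## 2. Framework

### 2.1. Two-Player Zero-Sum Discounted Stochastic Games

A game has a finite state space $S$, action sets $A$ and $B$, and an initial distribution $\rho$. Each action set has at most $m$ elements, where $m\ge2$. In state $s$, the maximizer plays $a$ and the minimizer simultaneously plays $b$. A reward $r\in[-1,1]$ and a next state $s'$ are then drawn from a joint law that depends on $(s,a,b)$. We write $p(\cdot|s,a,b)$ for the law of $s'$. An MDP is a game with $|B|=1$. The learner is the maximizer.

Throughout, $\gamma\in[1/2,1)$ and $0<\epsilon\le1/H$. Note that $1/4\le\gamma^H\le1/e$. The symbol $\log$ denotes the base 2 logarithm, and $\|\cdot\|$ is the max-norm. Constants in $O$, $\Omega$ and $\Theta$ depend only on $m$.

### 2.2. Bellman Operators

Let $\operatorname{val}$ denote the value of a matrix game. For $v:S\to\mathbb R$, define

$$\mathcal Bv(s)=\big(E[r+\gamma v(s')\mid s,a,b]\big)_{a,b},\qquad \mathcal Tv(s)=\operatorname{val}\mathcal Bv(s).$$

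The operator $\mathcal T$ is monotone, preserves the range $[-H,H]$, and satisfies $\mathcal T(v+c)=\mathcal Tv+\gamma c$ for constants $c$. Its unique fixed point is the minimax value $v^*$ (Shapley, 1953), and $Q^*=\mathcal Bv^*$. For any two strategies, a telescoping sum gives

$$\rho v^*-E\sum_{t\ge0}\gamma^tr_t=\sum_{t\ge0}\gamma^tE\big[v^*(s_t)-Q^*(s_t,a_t,b_t)\big].\tag{1}$$

If $\|\hat M-M\|\le\xi$, then $|\operatorname{val}\hat M-\operatorname{val}M|\le\xi$, and an optimal mixed action for $\hat M$ guarantees $\operatorname{val}M-2\xi$ in $M$.

### 2.3. Hypothesis Spaces and Loss

A hypothesis space $\mathcal F$ is a set of functions $S\times A\times B\to[-H,H]$ of one of two types.

- **Partition.** The states are divided into at most $K$ cells, and $\mathcal F$ consists of all functions that depend on the state only through its cell.
- **List.** $\mathcal F$ has at most $K$ elements.

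An *instance* is a game together with a space $\mathcal F$ that contains some $f^\circ$ with $\|f^\circ-Q^*\|\le\epsilon$. The learner knows $S,A,B,\gamma,\epsilon$ and $\mathcal F$. It does not know the rewards, the transitions or $f^\circ$. The size of $S$ is unrestricted. Each theorem holds separately for partitions and for lists.

The *loss* of a learner is the supremum over opponents of the left side of (1), where the expectation includes the learner's data. In our upper bounds, the opponent may see everything except the draw of the learner's current action. In our lower bounds, it plays a stationary minimax strategy that does not depend on the learner.

### 2.4. Episodes and Search

**Episodes.** The learner controls both players for $n$ transitions and observes states and rewards. At any time it may restart from a state drawn from $\rho$ or from a distribution $\sigma$. We assume that, for a known $\kappa$,

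$$\rho\le\kappa\sigma\qquad\text{and}\qquad p(\cdot|s,a,b)\le\kappa\sigma\quad\text{for all }s,a,b.\tag{2}$$

This bounds all the concentrability coefficients of Perolat et al. (2015) by $\kappa$. The learner then outputs a strategy, which may be randomized and may depend on the whole history of states and actions.

Let $\mathcal E_2$ be the infimum, over all $n$ and all learners, of the worst-case loss on instances satisfying (2). Let $\mathcal E_1$ be the same quantity for MDPs.

**Search.** The learner has a simulator that returns an independent draw of $(r,s')$ at any requested $(s,a,b)$. It may make $n$ calls before each move, and it remembers all that it has seen, including the rewards of the actual play. Condition (2) is not assumed.

Let $\mathcal S_2(n)$ be the infimum over learners of the worst-case loss, and let $\mathcal S_1(n)$ be the same quantity for MDPs.

## 3. Stochastic Games and Error Amplification

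The constructions below use two standard ways of hiding information: random labels on a large state space (as in Foster et al., 2022) and secret action sequences (as in Du et al., 2020). The new ingredient is a move of the minimizer that collects an accumulated error without changing the value.

### 3.1. Learning from Episodes

**Lemma 1.** *Let $\kappa\ge5$, with $K\ge5$ for partitions and $K\ge2$ for lists. Then $\mathcal E_2\ge\epsilon H^2/48$.*

*Proof.* **The game.** There are five cells $D,C_1,C_2,E_1,E_2$, each with $N$ states. A transition to a cell leads to a uniformly random state of that cell. Let $\rho$ be uniform on $D$ and let $\sigma$ be uniform on $S$. Then (2) holds.

Each state $s$ carries a hidden sign $x(s)\in\{\pm1\}$, and the minimizer's actions are $\pm1$. A hidden index $z\in\{1,2\}$ marks the bad side. Set

$$\delta=\frac{\gamma\epsilon H}{4},\qquad\delta_i=\delta\,\mathbb 1_{i=z},\qquad\epsilon_i=\epsilon\,\mathbb 1_{i=z}.$$

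Rewards take values in $\{\pm1\}$, so they are specified by their means.

- In $D$, the maximizer chooses $i\in\{1,2\}$. The play moves to $C_i$ with mean reward $0$.
- In $s\in C_i$, the minimizer chooses $b$. If $b=x(s)$, the play moves to $D$ with mean reward $-\delta_i$. Otherwise it moves, with equal probabilities, either to $D$ with mean reward $2\delta_i$ or to $E_i$ with mean reward $0$.
- In $s\in E_i$, the minimizer chooses $b$. The play moves to $E_i$ with mean reward $-\epsilon_i\,b\,x(s)$.

**Its value.** Let $v$ equal $-\epsilon H$ on $E_z$, $-\delta$ on $C_z$, and $0$ elsewhere. The entries of $\mathcal Bv$ are:

- on $E_z$, $-\gamma\epsilon H\pm\epsilon$, whose minimum is $-\epsilon H$;
- on $C_z$, $-\delta$ and $\delta-\gamma\epsilon H/2$, which are equal;
- on $D$, $-\gamma\delta$ for the choice $z$ and $0$ for the other choice;
- on the two remaining cells, $0$.

Hence $\mathcal Tv=v$, so $v=v^*$. Moreover $Q^*$ is within $\epsilon$ of a function $f_z$ that depends on the state only through its cell and does not depend on the signs. We may take for $\mathcal F$ either the partition or the list $\{f_1,f_2\}$. The strategy $b=x(s)$ is a minimax strategy, and we use it as the opponent.

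**The learner's information.** Draw $z$ and all signs uniformly and independently. First consider an ideal experiment in which the sign of a state is redrawn at every visit.

During training, whatever action is played in $C_i$, the next cell is $D$ with probability $3/4$. Given that transition, the mean reward is

$$\tfrac43\big(\tfrac12(-\delta_i)+\tfrac14\cdot2\delta_i\big)=0.$$

Every other reward also has mean zero given the observed past and the next state. The training data are therefore independent of $z$.

In the actual play, the game alternates between $D$ and the cell chosen by the learner, and the opponent's actions are independent fair signs. So the observed history remains independent of $z$. The learner's choice $i_j$ at time $2j$ thus equals $z$ with probability $1/2$.

The real and ideal experiments can be coupled until some state occurs twice. Up to time $2j$, this has probability at most $(2n+2j+2)^2/N$. Since $\rho v^*=0$, the average loss is $\sum_j\gamma^{2j+1}\delta\,P(i_j=z)$. For fixed $n$, as $N\to\infty$, it tends to

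$$\frac{\gamma\delta}{2(1-\gamma^2)}=\frac{\gamma^2\epsilon H^2}{8(1+\gamma)}\ge\frac{\epsilon H^2}{48}.$$

The worst-case loss is at least the average loss for every $N$. $\square$

**Theorem 1.** *Let $\kappa\ge5$, with $K\ge5$ for partitions and $K\ge2$ for lists. Then*

$$\epsilon H\le\mathcal E_1\le2\epsilon H,\qquad\frac{\epsilon H^2}{48}\le\mathcal E_2\le28\,\epsilon H^2.$$

*Proof.* **One player.** By (1), the greedy policy of $f^\circ$ loses at most $2\epsilon H$. With a fixed rule for ties, the elements of $\mathcal F$ have at most $m^K$ distinct greedy policies. Episodes from $\rho$ evaluate all of them to any accuracy, with a number of transitions independent of $|S|$. Selecting the best gives $\mathcal E_1\le2\epsilon H$.

For the lower bound, take one cell of $N$ states with random signs, uniform transitions, and uniform $\rho$ and $\sigma$. Action $a\in\{\pm1\}$ has mean reward $\epsilon\,a\,x(s)$. Then $v^*=\epsilon H$, and $Q^*$ is within $\epsilon$ of the constant $\gamma\epsilon H$. At a state not seen before, the learner's expected reward is zero. Its loss therefore tends to $\epsilon H$ as $N\to\infty$.

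**Two players.** The lower bound is Lemma 1. The upper bound follows the argument of Tsitsiklis & Van Roy (1996).

Consider a partition, and call a cell *heavy* if its $\sigma$-mass is at least $\epsilon/(\kappa KH)$. By (2), the other cells have total probability at most $\epsilon/H$ under $\rho$ and under every transition. Put $R=\lceil H\ln(2H/\epsilon)\rceil$.

Starting from $f_0=0$, run $R$ steps of fitted Q-iteration. Each step uses fresh transitions from $\sigma$ with uniform actions. It defines $f_{t+1}$ by averaging $r+\gamma\operatorname{val}f_t(s')$ for each cell and action pair, with value $0$ where there is no sample. With a number of samples independent of $|S|$, all averages in heavy cells are within $\epsilon$ of their expectations, except with probability $\epsilon/H$.

Let $e_t$ be the maximum of $|f_t-Q^*|$ on heavy cells. Sampling contributes $\epsilon$ to $e_{t+1}$. The variation of $Q^*$ within a cell contributes $2\epsilon$, and transitions to cells that are not heavy contribute $2\epsilon$. Hence

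$$e_{t+1}\le\gamma e_t+5\epsilon,\qquad\text{so}\qquad e_R\le6\epsilon H.$$

By (1), the strategy that is greedy for $f_R$ loses at most $H(2e_R+2\epsilon)$. The exceptional event adds $2\epsilon$, and the total is at most $14\epsilon H^2$.

For a list, group together the states at which each candidate has the same entries after rounding down to multiples of $\epsilon$. This gives a partition with error $2\epsilon$ and with a number of cells independent of $|S|$. Apply the previous bound to it. $\square$

**Remark 1.** The algorithm in this upper bound is AGPI-Q (Perolat et al., 2015) with one evaluation step and a fixed tree. It uses only batch data, yet no self-play method improves its worst-case loss by more than a constant factor. In the game of Lemma 1, its population iterates are zero and their regression errors are of order $\delta=\Theta(\epsilon H)$. A bound of the form "$H$ times the regression error", as for non-stationary strategies, therefore also gives $\epsilon H^2$.

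**Remark 2.** If $\epsilon\le H^{-3/2}$, the order of the lower bound is unchanged when the final strategy also observes rewards. In the ideal experiment, each round adds at most $\delta^2\le1/(16H)$ to the Kullback–Leibler divergence between the two values of $z$. Pinsker's inequality then gives $P(i_j=z)\ge3/8$ for all $j\le H$.

### 3.2. Playing with Search

A simulator can reveal the signs of Lemma 1 by sampling a state repeatedly. The next construction is deterministic, so repetition is of no use.

**Lemma 2.** *Let $\max\{K,H,80\}\le n\le2^H$ and $h=H/\log n$. Then*

$$\mathcal S_1(n)=\Omega(\epsilon h),\qquad\mathcal S_2(n)=\Omega\big(\epsilon h\min\{K,h\}\big).$$

*These bounds hold on deterministic turn-based instances with at most two actions per player.*

*Proof.* Set

$$\ell=\lceil3\log n\rceil\le4H,\qquad\delta=\frac{\epsilon}{1-\gamma^\ell}.$$

Then $\epsilon H/\ell\le\delta\le\epsilon H\le1$.

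A *room* is a set of states in which one player spells a binary word of length $\ell$, one letter per move. Its states are the prefixes of length less than $\ell$, and its entrance is the empty prefix. Unless stated otherwise, rewards are zero and the last letter leads back to the entrance.

**One player.** Take a single room controlled by the maximizer. Completing one secret word, chosen uniformly, pays $\epsilon$. The entrance has value $\gamma^{\ell-1}\delta$, and every entry of $Q^*$ has the form $\gamma^j\delta$ with $0\le j<2\ell$. Since

$$\delta(1-\gamma^{2\ell})=\epsilon(1+\gamma^\ell)\le2\epsilon,\tag{3}$$

$Q^*$ is within $\epsilon$ of the constant $\delta-\epsilon$. This is an instance with one cell, or with one candidate.

Let $T=\ell\lceil H/\ell\rceil\in[H,5H]$. During the first $T$ moves, the learner tries at most $(n+1)T$ words in simulation or in play. Its observations do not depend on the secret until it tries the secret, which has probability at most $(n+1)T2^{-\ell}\le1/4$. If it does not, its return is at most $\gamma^T\le1/e$ times the optimal return. Its return never exceeds the optimal one. The loss is thus $\Omega(\delta)=\Omega(\epsilon h)$.

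This also proves the bound on $\mathcal S_2(n)$ when $K\le2$. Assume from now on that $K\ge3$.

**The game.** Let $L$ be the largest power of two with $2L-1\le K$. Then $L\ge2$ and $L>K/4$. The play starts at the root of a binary tree of depth $\log L\le\ell$. The maximizer descends this tree, with zero rewards, to the entrance of one of $L$ rooms. The minimizer controls the rooms.

For each room $i$, draw independently a uniform word $\alpha_i$ beginning with $0$ and a uniform word $\beta_i$ beginning with $1$. If room $i$ is *bad*, it has two special transitions:

- completing $\alpha_i$ pays $-\epsilon$ and returns to the entrance of the room;
- completing $\beta_i$ pays $-\delta$ and returns to the root of the tree.

A *good* room has no special transition. In the game $G_z$, room $z$ is good and all other rooms are bad.

**Its value.** The root of $G_z$ has value $0$, since no reward is positive and the maximizer can enter room $z$. The entrance of a bad room has value $w=-\gamma^{\ell-1}\delta$. Indeed, with this value the last letter of $\alpha_i$ is worth

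$$-\epsilon+\gamma w=-\delta.$$

The last letter of $\beta_i$ is also worth $-\delta$, and that of any other word is worth $-\gamma^\ell\delta$. Backward induction through the room returns $w$, so Bellman's equation holds.

Every entry of $Q^*$ in a bad room therefore has the form $-\gamma^j\delta$ with $0\le j<2\ell$. Let $f_z$ equal $\epsilon-\delta$ in bad rooms, $0$ in the good room, and $Q^*$ in the tree. By (3), $\|f_z-Q^*\|\le\epsilon$.

The function $f_z$ does not depend on the secret words. We may take for $\mathcal F$ the list $\{f_1,\dots,f_L\}$. We may also take the partition whose cells are the $L$ rooms and the $L-1$ nodes of the tree.

Let the opponent spell $\beta_i$ from the entrance of room $i$, and play optimally at all other prefixes. By the computation above, this is a minimax strategy.

**The learner's information.** Let $G_0$ be the auxiliary game in which every room is bad. Run the learner in $G_0$, with the same $\mathcal F$ and the same opponent, for

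$$J=\min\{L/2,\lceil H/\ell\rceil\}$$

rounds. A round goes from the root back to the root, so the run lasts $T\le2\ell J\le10H$ moves. Say that room $i$ is *touched* if the play enters it, or if a simulator call hits one of its special transitions.

Fix $i$, the learner's random seed, and the secrets of the other rooms. The runs in $G_0$ and $G_i$ agree until room $i$ is touched. In $G_i$, the calls made before entering room $i$ do not depend on $(\alpha_i,\beta_i)$. Each such call completes one of these two words with probability at most $2^{1-\ell}$. Hence room $i$ is first touched by a simulator call with probability at most

$$nT2^{1-\ell}\le20H/n^2\le1/4.$$

Now draw $z$ uniformly and independently of the run in $G_0$. The play enters at most $J$ rooms, so room $z$ is touched with probability at most $J/L+1/4\le3/4$.

If it is not touched, the first $J$ rounds in $G_z$ are those of $G_0$, and the learner pays $\delta$ in each of them. As no reward is positive, the average loss is at least

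$$\tfrac14\,\gamma^TJ\delta\ \ge\ 4^{-11}\,\frac{\epsilon H}{\ell}\,\min\Big\{\frac K8,\frac H\ell\Big\}.$$

This is $\Omega(\epsilon h\min\{K,h\})$. $\square$

**Theorem 2.** *There is a constant $c_0$, depending only on $m$, with the following property. If $(KH/\epsilon)^{c_0}\le n\le2^H$ and $h=H/\log n$, then*

$$\mathcal S_1(n)=\Theta(\epsilon h),\qquad\mathcal S_2(n)=\Theta\big(\epsilon h\min\{K,h\}\big).$$

The lower bounds are Lemma 2. The upper bounds, which cover random transitions and simultaneous moves, are proved in Section 4.

**Remark 3.** For lists, Theorem 2 is a statement about model selection. In an MDP, knowing that one of $K$ evaluation functions is accurate is as useful, up to a constant, as knowing which one. In a game, the worst-case loss grows linearly with the number of candidates until that number reaches $h$.

## 4. Application

### 4.1. Algorithm

The algorithm keeps a set of plausible value functions and searches with their upper envelope. This use of optimism comes from real-time dynamic programming (Korf, 1990; Barto et al., 1995; Efroni et al., 2020) and from optimistic constraint propagation (Wen & Van Roy, 2013). A preparation phase first makes the envelope uniformly accurate. This limits what the opponent can gain from each later correction.

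Fix an integer depth $1\le\ell\le H$ and set

$$g=\frac1{1-\gamma^\ell}\le\frac{2H}{\ell},\qquad\xi=\frac\epsilon H,\qquad R=\lceil H\ln(2H/\epsilon)\rceil.$$

Let $\mathcal V=\{\operatorname{val}f:f\in\mathcal F\}$. This set contains $v^\circ=\operatorname{val}f^\circ$, and $\|v^\circ-v^*\|\le\epsilon$. The *envelope* of a set $V\subseteq\mathcal V$ is $u(s)=\sup_{v\in V}v(s)$.

Choose a set $Z$ of at most $K^2$ states such that, for all $v,v'\in\mathcal V$, the maximum of $v-v'$ is attained on $Z$. For a partition, take one state per cell. For a list, take one state per ordered pair.

All estimates below have target accuracy $\xi$. They are computed by Lemma 5.

> **Algorithm 1: Envelope Search**
>
> Initialize $V=\mathcal V$.
>
> **Test$(s)$.** Let $u$ be the envelope of $V$. Compute an estimate $y$ of $\mathcal T^\ell u(s)$. Remove from $V$ every $v$ with $v(s)>y+3\epsilon$.
>
> **Preparation.** Repeat $R$ times: run Test$(s)$ for every $s\in Z$.
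>
> **Match.** For $i=0,\dots,R-1$, play a block of $\ell$ moves:
> 1. Let $x_i$ be the current state and $u_i$ the current envelope. Run Test$(x_i)$.
> 2. For $j=0,\dots,\ell-1$, estimate $\mathcal B\mathcal T^{\ell-1-j}u_i$ at the current state. Play an optimal mixed action of the estimated matrix.
>
> After these blocks, or if $V$ becomes empty, play arbitrarily.

We also consider several successive matches. In that case $V$ is carried over from the end of the last block of one match to the start of the next.

### 4.2. Analysis

We first analyse an *ideal run*, in which any estimate with error larger than $\xi$ is replaced by the exact quantity. Section 4.3 accounts for the difference.

**Lemma 3.** *In an ideal run, $v^\circ$ is never removed, and after the preparation*

$$0\le u-v^\circ\le\Delta:=7\epsilon g.$$

*Moreover, let $u^{(0)}\ge u^{(1)}\ge\cdots$ be the successive envelopes from then on. For any states $y_0,y_1,\dots$,*

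$$\sum_t\big(u^{(t)}-u^{(t+1)}\big)(y_t)\le K\Delta.\tag{4}$$

*Proof.* As long as $v^\circ\in V$, we have $u\ge v^*-\epsilon$. So in Test$(s)$,

$$v^\circ(s)\le\mathcal T^\ell v^*(s)+\epsilon\le\mathcal T^\ell u(s)+2\epsilon\le y+3\epsilon,$$

and $v^\circ$ survives. The new envelope $u'$ satisfies

$$u'(s)\le\mathcal T^\ell u(s)+4\epsilon.\tag{5}$$

Suppose that $u\le v^\circ+D$ at the start of a pass over $Z$. Envelopes only decrease. By (5), every function $v$ that survives the pass satisfies, for all $s\in Z$,

$$v(s)\le v^*(s)+\gamma^\ell(D+\epsilon)+4\epsilon\le v^\circ(s)+\gamma^\ell D+6\epsilon.$$

By the choice of $Z$, the bound $v\le v^\circ+\gamma^\ell D+6\epsilon$ then holds at every state. Starting from $D=2H$, after $R$ passes we obtain

$$u-v^\circ\le2H\gamma^{\ell R}+6\epsilon g\le7\epsilon g.$$

It remains to prove (4). For a partition, envelopes are constant on cells, and their total decrease on any one cell is at most $\Delta$. For a list, each term is at most $\Delta$, and the envelope changes at most $K-1$ times. $\square$

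**Lemma 4.** *In an ideal run, against arbitrary opponents, the sum of the losses of $M$ successive matches is at most*

$$8M\epsilon g+\Delta\min\{2K,Mg\}.$$

*Proof.* Consider one match. Let $W_i$ be the reward of block $i$, discounted from the start of that block.

At step $j$ of the block, in state $s$, the mixed action guarantees against every reply that

$$E\big[r+\gamma\,\mathcal T^{\ell-1-j}u_i(s')\big]\ge\mathcal T^{\ell-j}u_i(s)-2\xi.$$

Sum these inequalities with weights $\gamma^j$, and use $\ell\xi\le\epsilon$. Conditionally on the history up to the test,

$$E\big[W_i+\gamma^\ell u_i(x_{i+1})\big]\ge\mathcal T^\ell u_i(x_i)-2\epsilon.\tag{6}$$

Let $u_{-1}=u_0$, let $u_R$ be the final envelope, and define

$$\Phi_i=u_{i-1}(x_i),\qquad d_i=(u_{i-1}-u_{i+1})(x_i).$$

By (5), the right side of (6) is at least $u_{i+1}(x_i)-6\epsilon$. Therefore

$$E\big[W_i+\gamma^\ell\Phi_{i+1}\big]\ge E[\Phi_i-d_i]-6\epsilon.$$

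Multiply by $\gamma^{\ell i}$ and sum over $i<R$. We have $\Phi_0\ge v^*(x_0)-\epsilon$. The term in $\Phi_R$ and the rewards after the last block together cost at most $2H\gamma^{\ell R}\le\epsilon$. So the loss of the match is at most

$$8\epsilon g+E\sum_{i<R}\gamma^{\ell i}d_i.\tag{7}$$

Since $0\le d_i\le\Delta$, the last sum is at most $g\Delta$ in each match. Alternatively, write

$$d_i=(u_{i-1}-u_i)(x_i)+(u_i-u_{i+1})(x_i).$$

Apply (4) to each of the two parts, over all $M$ matches. This bounds the total of all the $d_i$ by $2K\Delta$. $\square$

### 4.3. Complexity Analysis

In a deterministic game, exhaustive search of depth $\ell$ takes $O(m^{2\ell})$ calls. With random transitions, plain nested sampling would raise the inverse accuracy to a power proportional to $\ell$. We avoid this with a multilevel estimator of the kind studied by Beck et al. (2023).

**Lemma 5.** *There is a constant $c_1\ge2$, depending only on $m$, such that the following holds. Let $u:S\to[-H,H]$, $1\le d\le\ell$ and $0<\zeta\le1/2$. The matrix $\mathcal B\mathcal T^{d-1}u(s)$, and hence $\mathcal T^du(s)$, can be estimated within $\xi$ with probability at least $1-\zeta$, using at most $c_1^\ell(H/\xi)^5\log(1/\zeta)$ calls.*

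*Proof.* We define random matrices $\hat Q_{d,j}(s)$ for levels $j\ge0$. Put $\hat v_{d,j}=\operatorname{val}\hat Q_{d,j}$ and $\hat v_{0,j}=u$.

The entry $(a,b)$ of $\hat Q_{d,j}(s)$ is the sum, over $i=0,\dots,j$, of an average of $16^{j-i}$ independent copies of $Y_i$, where

$$Y_0=r+\gamma\hat v_{d-1,0}(s'),\qquad Y_i=\gamma\big(\hat v_{d-1,i}(s')-\hat v_{d-1,i-1}(s')\big)\quad(i\ge1).$$

Each copy uses a fresh draw $(r,s')$ at $(s,a,b)$ and fresh recursive estimates.

We show by induction on $d$ that the root mean square of the max-norm error is at most $(7m)^dH2^{-j}$, at every state. There is no error at depth $0$. Put $\eta=(7m)^{d-1}H$.

The expectations of the $Y_i$ telescope, so each entry has bias at most $\eta2^{-j}$. The root mean square of $Y_i$ is at most $3\eta2^{-i}$. Each entry therefore has standard deviation at most

$$\sum_{i\le j}3\eta\,2^{-i}4^{-(j-i)}\le6\eta\,2^{-j}.$$

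Taking the maximum over at most $m^2$ entries costs a factor $m$, which completes the induction.

The number of calls is nondecreasing in $j$. It satisfies $N_{0,j}=0$ and

$$N_{d,j}\le m^2\sum_{i\le j}16^{j-i}(1+2N_{d-1,i}).$$

By induction, $N_{d,j}\le(6m^2)^d32^j$.

Choose the least $j$ with $2^j\ge2(7m)^\ell H/\xi$. The error is then at most $\xi$ with probability at least $3/4$. The entrywise median of $O(\log(1/\zeta))$ independent runs has the required guarantee. $\square$

*Proof of the upper bounds in Theorem 2.* The preparation and up to $K$ matches need at most

$$U=R\big(K^2+K(\ell+1)\big)$$

estimates. Take $\zeta=\epsilon/(HU)$. The real and ideal runs then differ with probability at most $\epsilon/H$, which adds at most $2\epsilon$ to the loss of each match.

By Lemma 5, the total number of calls is at most $c_1^\ell(KH/\epsilon)^{c_2}$ for an absolute constant $c_2$. This remains true if the matches themselves are simulated. Choose

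$$\ell=\Big\lfloor\frac{\log n}{2\log c_1}\Big\rfloor.$$

If $c_0$ is large enough, then $1\le\ell\le H$, the total number of calls is at most $n$, and $g=O(h)$.

**Two players.** Lemma 4 with $M=1$ gives a loss of at most

$$10\epsilon g+7\epsilon g\min\{2K,g\}=O\big(\epsilon h\min\{K,h\}\big).$$

**One player.** Draw $I$ uniformly from $\{0,\dots,K-1\}$. After the preparation, simulate $I$ matches from the observed initial state, and then play the real match.

Since there is no opponent, the real match has the same law as simulated match number $I+1$. Its loss is thus the average loss of $K$ successive matches. By Lemma 4, this is at most $10\epsilon g+2\Delta=O(\epsilon h)$. $\square$

This last step is the only place where the number of players matters. It also shows what a learner needs in order to recover the one-player rate in a game.

**Corollary 1.** *In the setting of Theorem 2, with $c_0$ large enough, the following hold for games.*

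1. *Over $K$ successive matches against arbitrary opponents, the average loss of Algorithm 1 is $O(\epsilon h)$.*
2. *If the learner can also sample from a distribution $\sigma$ satisfying (2), and $n\ge(\kappa KH/\epsilon)^{c_0}$, then a loss $O(\epsilon h)$ is achievable in a single match.*

*Proof.* The first claim is Lemma 4 with $M=K$.

For the second, let $M=\lceil\kappa Kg\rceil$ and draw $I$ uniformly from $\{0,\dots,M-1\}$. After the preparation, run $I$ tests at independent states drawn from $\sigma$. Then play the match with the resulting envelope $u$ and no further tests.

Define $e_u=\max\{u-\mathcal T^\ell u-4\epsilon,0\}$. In an ideal run, (5) shows that a test at $s$ lowers the envelope at $s$ by at least $e_u(s)$. By (4), $E[\sigma e_u]\le K\Delta/M$.

Inequality (6) and the summation leading to (7) bound the loss by

$$8\epsilon g+E\sum_{i<R}\gamma^{\ell i}e_u(x_i).$$

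Given $u$, the law of each $x_i$ is at most $\kappa\sigma$. The last term is therefore at most $g\kappa K\Delta/M\le\Delta$. The failure probabilities and the number of calls are bounded as above, with $M$ more estimates. $\square$

## 5. Conclusion and Perspectives

For partitions and finite lists that represent $Q^*$ up to $\epsilon$, we have determined the minimax loss, up to constants, under two forms of access to the game. With self-play episodes and bounded concentrability, the factor $1/(1-\gamma)^2$ can be avoided in MDPs and cannot be avoided in games. With search, the horizon is divided by the logarithm of the budget, and a second player multiplies the loss by $\min\{K,h\}$. This factor disappears on average over $K$ matches against the actual opponent, or when a simulator and a covering distribution are both available.

These are worst-case results for errors in max-norm. We do not know the corresponding rates for general linear or nonlinear hypothesis spaces. It would also be useful to find structural conditions on a game that exclude the continuations used in our lower bounds.
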